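\documentclass[prl,onecolumn,showpacs]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\Nm}{{\cal N}_m}
\newcommand{\HH}{{\cal H}}
\newcommand{\GG}{{\cal G}}
\newcommand{\stat}[2]{\par\medskip\noindent\textbf{#1.} {\itshape #2}\par\medskip}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\square$\par\medskip}
\begin{document}

\title{Limit Law of the Number of Minima of a Random Landscape at the Glass Transition Point and the Airy Point Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the number $\Nm$ of minima of an $N$-dimensional parabolic well of stiffness $\mu$ perturbed by a stationary isotropic Gaussian potential, whose covariance is smooth, decaying and admissible in every dimension. In the critical region $\mu/\mu_c=1+\delta N^{-1/3}$ we prove that $\Nm$ converges in distribution as $N\to\infty$, to a law which depends on $\delta$ alone. The law is expressed through the minima of a random function of infinitely many variables, a renormalized polynomial whose quadratic part is given by the Airy point process. Distinct minima lie at distances of order $N^{1/3}$ and differ in energy by $O(1)$. The limit law concentrates at $1$ as $\delta\to+\infty$ and escapes to infinity as $\delta\to-\infty$. Thus a typical sample passes within this region from one minimum to arbitrarily many.
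\end{abstract}
\pacs{05.40.-a, 75.10.Nr}
\maketitle

The question of how many local minima a random function of many variables possesses arises in the geometry of Gaussian fields~\cite{AT}, in the theory of glasses and in high-dimensional optimization. The Kac-Rice formula turns the \emph{mean} number into a random matrix average, and this has been exploited in many models~\cite{F04,ABC,BBM}. A mean can however be dominated by rare samples. Much less is known about the number itself. The main results concern pure spherical spin glasses at low energies, where it concentrates and the deepest minima form a Poisson process~\cite{Subag}.

We consider the standard model of a particle in a random environment,
\begin{equation}\label{model}
\HH(x)=\frac\mu2|x|^2+V(x),\qquad \E\, V(x)V(x')=Nf\Big(\frac{|x-x'|^2}{2N}\Big),\qquad f(q)=\int e^{-tq}\rho(dt),
\end{equation}
where $x\in\RR^N$ and $V$ is a centred Gaussian field. Throughout, $\rho$ is a nonzero finite measure on $(0,\infty)$ with all moments finite. By Schoenberg's theorem~\cite{Sch} this covers every nonzero smooth decaying $f$ which defines a covariance in all dimensions. We write $\Nm$ for the number of local minima of $\HH$.

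The model has a zero-temperature glass transition at $\mu_c=\sqrt{f''(0)}$, see~\cite{MP,BK}. For fixed $\mu<\mu_c$ the mean $\E\Nm$ is exponentially large~\cite{FW}, while for fixed $\mu>\mu_c$ there is a single stationary point with probability tending to one~\cite{XZ}. Fyodorov and Nadal~\cite{FN} related $\E\Nm$ to the largest eigenvalue of the Gaussian Orthogonal Ensemble (GOE), and found that it crosses over in the region $\mu/\mu_c=1+\delta N^{-1/3}$. In the integral form of~\cite{F15} their result is
\begin{equation}\label{mean}
\E\Nm\to{\cal M}(\delta)=2e^{-\delta^3/3}\int e^{\delta t}\,dF_1(t),
\end{equation}
where $F_1$ is the Tracy-Widom distribution. Mean numbers of saddles in the same region were found in~\cite{GK}. The statistics of $\Nm$ beyond the mean were pointed out in~\cite{FN} as a largely open problem. In particular (\ref{mean}) does not tell whether $\Nm$ has a limit law, whether that law is universal, or whether the growth of ${\cal M}$ as $\delta\to-\infty$ reflects typical samples.

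The purpose of this Letter is to answer these three questions. Let $\xi_0>\xi_1>\dots$ be the Airy$_1$ point process, that is, the limit of the largest GOE eigenvalues~\cite{TW}, normalized so that $\xi_0$ has law $F_1$. Let $g_k,g_{ijk}$ be independent standard Gaussian variables, independent of $\xi$. For $y\in\RR^L$ put
\[
\Delta=\tfrac12|y|^2,\qquad J(y)=\sum g_ky_k,\qquad T(y)=\tfrac1{\sqrt6}\sum g_{ijk}y_iy_jy_k,\qquad c_L=(12L/\pi^2)^{1/3},
\]
\begin{equation}\label{limit}
\GG_{\delta,L}(y)=\frac12\sum_{k=1}^L(\xi_0-\xi_k)y_k^2+\Delta J(y)+T(y)+\frac{\delta+3c_L}2\Delta^2-\frac12\Delta^3 .
\end{equation}
Functions on $\RR^L$ are extended to $\ell^2$ by $+\infty$. Recall that $F_L$ $\Gamma$-converges to $F$ if $\liminf F_L(y_L)\ge F(y)$ whenever $y_L\to y$ in norm, and every $y$ admits $y_L\to y$ with $F_L(y_L)\to F(y)$. Convergence in probability means that every subsequence has a further one along which this holds almost surely.

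\stat{Theorem 1}{Let $\delta\in\RR$.

(a) As $L\to\infty$, $\GG_{\delta,L}$ $\Gamma$-converges in probability to a random function $\GG_\delta:\ell^2\to(-\infty,\infty]$. The number $Z_\delta$ of its strict local minima satisfies $1\le Z_\delta<\infty$ almost surely.

(b) Let $f$ be as in (\ref{model}) and $N^{1/3}(\mu/\mu_c-1)\to\delta$. Then for every $k\ge1$
\begin{equation}\label{law}
\PP(\Nm=k)\to p_k(\delta)=\frac{2e^{-\delta^3/3}}k\,\E\big[e^{\delta\xi_0};\,Z_\delta=k\big].
\end{equation}
The $p_k$ do not depend on $f$ and are continuous in $\delta$. They satisfy $\sum p_k=1$ and $\sum kp_k={\cal M}(\delta)$.

(c) In the setting of (b), with probability tending to one as $N\to\infty$ and then $\eta\to0$, any two distinct minima satisfy $\eta\le N^{-1/3}|x-x'|\le1/\eta$ and $|\HH(x)-\HH(x')|\le1/\eta$.}

\stat{Theorem 2}{As $\delta\to+\infty$, $p_1(\delta)\to1$. As $\delta\to-\infty$, $p_k(\delta)\to0$ for every $k$.}

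In Theorem 2 the limit $N\to\infty$ has been taken first, and nothing is asserted for fixed $\mu<\mu_c$. Limits built from the Airy process are known for the overlap in spherical and critical Sherrington-Kirkpatrick models~\cite{LS,DH}, and the subtraction $c_L$ already occurs in~\cite{LS}. Those Hamiltonians are quadratic, whereas here the cubic disorder survives in the limit.

We first describe the landscape as seen from one of its minima. Lemmas 1 and 2 confine all other minima to the scale $N^{1/3}$, and Lemmas 3--5 remove the stiff directions, which gives Theorem 1. Lemmas 6 and 7 show that for $\delta\to-\infty$ the global minimum is surrounded by a diverging barrier, which gives Theorem 2.

\medskip
Rescaling $x$ and $\HH$ changes neither $\Nm$ nor $\mu/\mu_c$, so we assume $f''(0)=1=-f'''(0)$. We write
\[
\eps=N^{-1/3},\quad \mu=1+\delta\eps,\quad x=y/\eps,\quad q=\frac{|x|^2}{2N}=\eps\Delta,\quad w=f''(q),\quad D=f'(q)-f'(0),\quad u=\frac Dq,
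\]
and allow $\delta$ to be a convergent sequence. Note that $0<w\le u\le1$, $w=1-q+O(q^2)$ and $u=1-q/2+O(q^2)$. For a minimum $x_0$ put $G^{x_0}(y)=\HH(x_0+x)-\HH(x_0)$, and define
\[
G(y)=\tfrac\mu2|x|^2+V(x)-V(0)-x\cdot\nabla V(0).
\]

For any $b\in\RR^N$ the function $\HH-b\cdot x$ has the law of a translate of $\HH$ plus a constant. This is the statistical tilt symmetry~\cite{STS}. For almost every $b$ its stationary points are nondegenerate, by Sard's theorem, and its global minimum is unique, because the convex function $\max_x(b\cdot x-\HH)$ is differentiable almost everywhere. Both properties therefore hold almost surely for $\HH$. The symmetry also gives the Kac-Rice formula in the form
\begin{equation}\label{KR}
Q(F):=\E\sum_{{\rm minima}\ x_0}F(G^{x_0})=\mu^{-N}\,\E\big[\det(\mu+\nabla^2V(0))\,F(G);\ \mu+\nabla^2V(0)>0\big].
\end{equation}
Indeed, integrate the sum for $\HH-b\cdot x$ against a probability density $\varphi(b)$ and substitute $b=\nabla\HH(x)$. By stationarity the remaining integral is $\int\varphi(\mu x+\nabla V(0))dx=\mu^{-N}$.

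Expanding the covariance in powers of $x\cdot x'$ gives $V=\sum_jN^{(1-j)/2}(j!)^{-1/2}B_j(q)\cdot x^{\otimes j}$, where the entries of the tensors $B_j$ are independent Gaussian processes with covariance $(-1)^jf^{(j)}(q+q')$. In particular $\nabla^2V(0)=s-W$. Here $s=N^{-1/2}B_0'(0)$ has variance $1/N$, and $W$ is an independent GOE matrix with density proportional to $e^{-N\tr W^2/4}$.

Regress $B_j(q)-B_j(0)$ on $B_j'(0)$ for $j=0,1$, and $B_j(q)$ on $B_j(0)$ for $j=2,3$. The four coefficients are $D$, $1-w$, $w$, $-w'$, and the residuals are of orders $q^2,q^2,q,q$. With $\ell=\mu+s=2+\tau\eps^2$ and $A=\eps^{-2}(\ell-W)$ we obtain
\begin{gather}
G=N\mu q+NsD-\tfrac w2\,x\cdot Wx+R=\tfrac w2\,y\cdot Ay+\Phi+R,\label{dec}\\
\Phi=Nq[\mu(1-u)+\ell(u-w)],\qquad R=\eps^{-1}(1-w)J-w'T+wX,\nonumber
\end{gather}
where $s,W,J,T,X$ are independent. The covariance of the remainder $X$ is $N\Gamma_0(q,q',\eps\,y\cdot y')$, with $\Gamma_0$ smooth, independent of $N$ and of fourth order at the origin. Consequently, on bounded sets,
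\begin{equation}\label{X}
\text{$\E X(y)X(y')$ and its first two derivatives in $(\Delta,\Delta',y\cdot y')$ are $O(\eps)$.}
\end{equation}

The \emph{transverse variance} of a rotation-invariant field is the variance of its derivative at $y$ in a unit direction orthogonal to $y$. It equals $1$ for $J$ and $2\Delta^2$ for $T$. We denote it by $\sigma_X^2$ for $X$. For $R$ it is
\[
\sigma^2=2\eps^{-2}q(u-w^2),
\]
as one sees by subtracting the contribution of $W$ from that of $V(x)-x\cdot\nabla V(0)$. The field $R$ vanishes at the origin together with two derivatives. Being a regression residual, it has first derivatives in $x$ and third derivatives in $y$ of bounded variance. So with $h=N\min(q,q^3)$, Taylor's formula gives
\begin{equation}\label{Rbd}
\E R(y)^2+\sigma^2|y|^2\le Ch,\qquad \E\sup_{0\le t\le1}|R(ty)|\le C\sqrt h .
\end{equation}

We regard $Q$ as a measure on $(\ell,W,R)$ and diagonalize $W$, all our events being rotation invariant. As observed in~\cite{FN,ABC}, the determinant in (\ref{KR}) makes $\ell$ the largest eigenvalue of a bigger matrix. Let $\PP_0$ be the law under which $\ell>\lambda_1>\dots>\lambda_N$ is the spectrum of a GOE matrix $M$ of size $N+1$ with weight $e^{-N\tr M^2/4}$, $W={\rm diag}(\lambda_k)$, and $R$ is independent. Expanding $\mu^{-N}e^{-N(\ell-\mu)^2/2+N\ell^2/4}$ and using the GOE normalization and Stirling's formula, we find
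\begin{equation}\label{weight}
dQ/d\PP_0=\omega_N=(2+o(1))\exp(\delta\tau-\delta^3/3-\eps\tau^2/4).
\end{equation}
Under $\PP_0$, the variable $\tau$ and the eigenvalues $a_1<a_2<\dots$ of $A$ converge jointly to $\xi_0$ and $\xi_0-\xi_k$~\cite{TW}. Ledoux and Rider~\cite{LR} proved that
\begin{equation}\label{tails}
\PP_0(\tau\ge t)\le Ce^{-t^{3/2}/C},\qquad \PP_0(\tau\le-t)\le Ce^{-t^3/C},\qquad 0\le t\le N^{2/3}.
\end{equation}
Hence all moments of $(1+\tau^2)\omega_N$ are bounded, locally uniformly in $\delta$. This proves (\ref{mean}), and shows that events are asymptotically negligible for $Q$ exactly when they are for $\PP_0$.

We also need a weak form of rigidity. Define $\gamma_k\asymp k^{2/3}$ by requiring that the semicircle law give mass $k/N$ to $[2-\eps^2\gamma_k,2]$. Then
\begin{equation}\label{rig}
\max_k k^{-4/15}|a_k-\gamma_k|\quad\text{is tight under }\PP_0 .
\end{equation}
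To see this we use, as in~\cite{LS}, the Forrester-Rains theorem~\cite{FR}: if our spectrum is superposed with an independent GOE spectrum of size $N$ and the same weight, the even-numbered points form a spectrum of the unitary ensemble. The number of those above $2-\eps^2\gamma_k$ is a sum of $N$ independent Bernoulli variables, with mean $k+O(1)$ by~\cite{GT}. The two GOE counts are independent, and their means differ by at most one by interlacing. So by the inequalities of Rosenthal and Jensen, our count differs from $k$ by at most $C\hat k^{1/2}$ in $L^{20}$, where $\hat k=\min(k,N+1-k)$. By a union bound it differs by at most $t\hat k^{3/5}$ for all $k$, outside probability $Ct^{-20}$. Together with the tightness of the two rescaled extreme eigenvalues this gives (\ref{rig}).

It suffices to prove Theorem 1 along a further subsequence of any subsequence. By Skorokhod's theorem we may then assume that $\tau$, all $a_k$ and the quantity (\ref{rig}) converge almost surely, and we use the same $g_k,g_{ijk}$ for all $N$. \emph{In the proofs of Lemmas 2--5 we fix such a realization of the spectra, and constants may depend on it.} We have $a_k\asymp k^{2/3}$ and $|1/a_k-1/\gamma_k|\le Ck^{-16/15}$. Put $t_n=\sum_{k\le n}1/a_k\asymp n^{1/3}$. Comparing sums with semicircle integrals and using $\gamma_k\to(3\pi k/2)^{2/3}$ gives
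\begin{gather}
\chi:=t_N-1/\eps\ \longrightarrow\ \chi_\infty:=\lim_{L\to\infty}\Big(\sum_{k\le L}\frac1{\xi_0-\xi_k}-c_L\Big),\label{chi}\\
\tr(A+\lambda)^{-1}\le m/\eps+C\qquad\text{if }\ \eps^2\lambda=m+1/m-2,\quad 0<m\le1.\label{res}
\end{gather}
The limit (\ref{chi}) is that of~\cite{LS}. It implies that, uniformly on bounded sets,
\begin{equation}\label{P}
P_N:=\Phi-\frac{\sigma^2t_N}{2w}=Nq\Big[(1-w)\Big(1-\frac uw\Big)+\delta\eps(1-u)+\tau\eps^2(u-w)\Big]-\frac{\sigma^2\chi}{2w}\ \longrightarrow\ P:=\frac{\delta-3\chi_\infty}2\Delta^2-\frac{\Delta^3}2 .
\end{equation}

\medskip
All our lower bounds on energies come from replacing a random field by a linear one, in the manner of the Chevet-Gordon inequality~\cite{Gordon}. Split $\RR^n$ into one or two coordinate blocks of dimension at least three. Write $y=\sum y_i$ accordingly and $\bar y=\sum|y_i|e_i$, with a fixed unit vector $e_i$ in each block.

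\stat{Lemma 1}{Let $Y$ be a smooth centred Gaussian field, invariant in law under the orthogonal group of each block, with transverse variance $\sigma_i^2$ in block $i$. Let $Y'=\sum\sigma_i\,g\cdot y_i$, where the standard Gaussian vector $g$ is coupled to $Y$ in any jointly Gaussian way. For deterministic $F$ and $\eta>0$, with extrema over a common bounded set,
\[
\E\inf(F+Y)\ge\E\inf(F+Y')-\sqrt\eta\,\E\sup|Y'(\bar y)|-\sqrt{1+1/\eta}\;\E\sup|(Y-Y')(\bar y)| .
\]}

\pf The covariance of $Y(y)$ and $Y(z)$ depends only on the norms $|y_i|,|z_i|$ and the products $y_i\cdot z_i$. Its derivative in $y_i\cdot z_i$ is $\E\,\partial_vY(y)\partial_vY(z)$, where $v$ is a unit vector of block $i$ orthogonal to $y_i$ and $z_i$. This is at most $\sigma_i(y)\sigma_i(z)$, with equality for $Y'$. Writing $d^2$ for variances of increments, we get
\[
d_Y^2(y,z)-d_{Y'}^2(y,z)\le d_Y^2(\bar y,\bar z)-d_{Y'}^2(\bar y,\bar z)\le\eta\,d_{Y'}^2(\bar y,\bar z)+(1+1/\eta)\,d_{Y-Y'}^2(\bar y,\bar z).
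\]
Now use the Sudakov-Fernique inequality~\cite{AT} to compare $F+Y$ with $F+Y'$ plus independent copies of $\sqrt\eta\,Y'(\bar y)$ and $\sqrt{1+1/\eta}\,(Y-Y')(\bar y)$. \done

With one block we always take $\eta=1$.

\stat{Lemma 2}{There is $c=c(f)>0$ such that, with $\PP_0$-probability tending to one as $N\to\infty$ and then $\eta\to0$,
\begin{equation}\label{reg}
G\ge\eta\Delta\ \text{ for }|y|\le\eta,\qquad G\ge ch\ \text{ for }|y|\ge1/\eta,\qquad \inf G\ge-1/\eta .
\end{equation}}

\pf Let $G'$ be (\ref{dec}) with $R$ replaced by $\sigma\,g\cdot y$. For any $\lambda>-a_1$, completing the square gives
\begin{equation}\label{sq}
G'\ge\Phi-w\lambda\Delta-\frac{\sigma^2}{2w}\,g\cdot(A+\lambda)^{-1}g .
\end{equation}
First take $\lambda=-a_1/2$. The quadratic form in $g$ is then $t_N+O(1)$ in $L^2$, and both $P_N$ and $\sigma^2$ are $O(\Delta^2)$ near the origin. Lemma 1 for the field $R/\Delta$, together with (\ref{Rbd}), gives $\E\inf_{0<|y|\le\eta}G/\Delta\ge a_1/2-C\eta$. The variance of this field is at most $C\eta^2$, so Gaussian concentration proves the first bound.

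Next, $A>0$ implies $G'\ge Nq[\mu(1-u)-2|g|\sqrt{u/N}]$. Since $u\to0$ as $q\to\infty$, there is $q_0$ such that the infimum of the bracket over $q\ge q_0$ has mean at least $1/2$. For $q\le2q_0$ use (\ref{sq}) and (\ref{res}) with $m=w/\sqrt u$. This yields
\[
G'\ge Nq(1-\sqrt u)^2-C\Delta^2\Big(1+\sup_{\lambda\ge0}\Big|\sum_k\frac{g_k^2-1}{a_k+\lambda}\Big|\Big).
\]
The supremum has bounded mean, by Abel summation and Doob's inequality. Also $Nq(1-\sqrt u)^2\ge c_1h$ with $c_1=c_1(f)>0$. Apply Lemma 1, (\ref{Rbd}) and concentration on each shell $2^j\le\Delta\le2^{j+1}$. For $j$ large the bound $G\ge ch$ fails there with probability at most $e^{-c'h}$, and these probabilities are summable uniformly in $N$. This proves the second bound. The same estimate on a fixed ball then gives the third. \done

\medskip
We now remove the stiff directions. Fix a closed ball $B=B_r\subset\ell^2$ about the origin. On $\RR^n$ define
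\[
K_n=\tfrac12y\cdot Ay+\Delta J+T+\tfrac32\Delta^2t_n,\qquad \hat K_n=K_n+X+\tfrac12\sigma_X^2t_n,\qquad S_1=J+\Delta t_n,\qquad S_3=T+2\Delta^2t_n .
\]
Here $A$ is any diagonal matrix with increasing entries $a_k\asymp k^{2/3}$. The field $X$ is either zero or, when $n=N$, the one in (\ref{dec}). All estimates are uniform in these choices. We write $y_{>L}$ for the part of $y$ beyond the $L$-th coordinate.

\stat{Lemma 3}{For $L\le n$ there is a random variable $\zeta\ge0$, with moments bounded uniformly in $L$ and $n$, such that on $B$
\[
\hat K_n+\zeta\ge n^{-1/6}(|S_1|+|S_3|),\qquad \hat K_n+\zeta\ge cL^{1/3}|y_{>L}|^2 .
\]}

\pf Consider the four functions $\hat K_n+\theta_1S_1+\theta_3S_3$ with $\theta_i=\pm n^{-1/6}$, and the function $\hat K_n-cL^{1/3}|y_{>L}|^2$. Each has the form
\[
\tfrac12y\cdot A'y+Y+\tfrac12\sigma_Y^2\tr A'^{-1}+O(1),\qquad A'\ge A/2,
\]
where $\sigma_Y^2$ is the transverse variance of $Y$. In the first four cases $\sigma_Y^2=(\Delta+\theta_1)^2+2(1+\theta_3)^2\Delta^2+\sigma_X^2$, and $\theta_i^2t_n\le C$. In the last case, for small $c$, we have $\tr A'^{-1}-t_n\le CL^{1/3}\sum_{k>L}a_k^{-2}\le C$. The variance of $g\cdot A'^{-1}g$ is bounded, so by Lemma 1 and completion of the square each of the five minima has mean at least $-C$. Gaussian concentration finishes the proof. \done

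The next lemma says that a weak random force lowers the energy at least as much as it would if the Hessian were $A$.

\stat{Lemma 4}{Let $y\in\RR^n\cap B_{r+1}$ and $F(z)=\frac12z\cdot Az+F_0(z)$, where $|\nabla F_0|$ and $\|\nabla^2F_0\|$ are at most $\lambda=C\sqrt n$ within distance one of $y$. Let $\gamma$ be a standard Gaussian vector in a subspace of codimension at most two, and let $0\le\kappa\le Cn^{-1/6}$. There is a vector $v$ in this subspace, linear in $\gamma$, with $\E|v|^2\le Cn^{-1/3}$ and $\E|\gamma\cdot v|\le\kappa t_n$, such that on the event $|v|\le1$
\[
F(y+v)+\kappa\,\gamma\cdot v\le F(y)-\tfrac12\kappa^2t_n+\varrho,\qquad\text{where }\ \E|\varrho|\le Cn^{-1/12}.
\]}

\pf Let $\Pi$ be the projection on the subspace, $M$ the compression of $A+\lambda$ to it, and $v=-\kappa M^{-1}\gamma$. By Taylor's formula the left side is at most $F(y)+\nabla F(y)\cdot v-\frac12\kappa^2\gamma\cdot M^{-1}\gamma$. Interlacing gives $\tr M^{-2}\le C$ and $t_n-C\sqrt\lambda\le\tr M^{-1}\le t_n$, and we have $\kappa^2\sqrt\lambda\le Cn^{-1/12}$. The linear term is a centred Gaussian variable with standard deviation
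\[
\kappa|M^{-1}\Pi\nabla F(y)|\le\kappa\big(1+\sqrt{y\cdot Ay/\lambda}\big)\le Cn^{-1/12},
\]
since $y\cdot Ay\le Cn^{2/3}$. \done

\stat{Lemma 5}{For every Lipschitz function $\Psi$ on $B$,
\[
\lim_{L\to\infty}\ \sup_{n\ge L^2}\ \E\big|\min_B(\hat K_n+\Psi)-\min_B(K_L+\Psi)\big|=0 .
\]}

\pf Call the two minima $\hat m_n$ and $m_L$. They are at most $\Psi(0)$ and have bounded moments by Lemma 3. It therefore suffices to prove that $\E\hat m_n\ge\E m_L-o(1)$, and that $\hat m_n\le m_L+o(1)$ with probability $1-o(1)$.

\emph{Lower bound.} Write $y=y_1+y_2$ with $y_2=y_{>L}$, and put $\Delta_1=|y_1|^2/2$. By Lemma 3, restricting to $|y_2|^2\le L^{-1/4}$ changes $\E\hat m_n$ by $o(1)$. Condition on the restriction of $T$ to $\RR^L$, and apply Lemma 1 to $Y=\Delta J+T(y)-T(y_1)+X$, with $g$ the coefficient vector of $J$. The transverse variances are
\[
\sigma_2^2=3\Delta^2+\sigma_X^2,\qquad \sigma_1^2=\sigma_2^2-2\Delta_1^2 .
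\]
Hence $\theta:=\sigma_1-\Delta_1$ satisfies $0\le\theta\le3(\Delta-\Delta_1)+\sigma_X\le CL^{-1/4}$. By this and (\ref{X}), $\E\sup|(Y-Y')(\bar y)|\le CL^{-1/8}$. With $\eta=L^{-1/8}$, replacing $Y$ by $Y'$ thus costs $O(L^{-1/16})$.

After the replacement, completing the square in $y_2$ bounds the terms $\frac12y_2\cdot Ay_2+\sigma_2\,g\cdot y_2$ below by $-\frac12\sigma_2^2(t_n-t_L)$, up to a uniform error of mean $O(L^{-1/6})$. What remains is
\[
K_L(y_1)+\theta S_1(y_1)+\tfrac12\theta^2t_L+\Psi(y_1)+o(1),
\]
with $S_1$ taken in dimension $L$. By Lemma 3, $|\theta S_1|\le CL^{-1/12}(K_L+\zeta)$. This proves the lower bound.

\emph{Upper bound.} Let $l<l'\le2l$, and call an event likely if it fails with probability $O(l^{-c})$ for some fixed $c>0$. Suppose that $y\in B\cap\RR^l$ depends only on the disorder on $\RR^l$ and that $K_l(y)\le C$. We claim that it is likely that there is a point $y'\in\RR^{l'}$, depending only on the disorder on $\RR^{l'}$, with
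\begin{equation}\label{step}
y'-y\perp y,\qquad |y'-y|^2\le l^{-3/10},\qquad K_{l'}(y')\le K_l(y)+l^{-1/20}.
\end{equation}

We may assume $y\ne0$. Let $b$ consist of the $l'-l$ new components of $\nabla(\Delta J+T)(y)$. Given the disorder on $\RR^l$, they are independent Gaussians of variance $3\Delta^2$. Put $z=-A^{-1}b$, so that $|z|^2\le Cl^{-1/3}$ is likely. Then
\[
K_{l'}(y+z)=K_l(y)+\big[\tfrac32\Delta^2(t_{l'}-t_l)-\tfrac12b\cdot A^{-1}b\big]+\tfrac12|z|^2J(y+z)+\tfrac32t_{l'}\big(\Delta|z|^2+\tfrac14|z|^4\big)+T_2,
\]
where $T_2$ collects the terms of $T(y+z)$ of degree at least two in $z$. The coefficients in $T_2$ have not been used yet, so its conditional variance is $O(|z|^4)$. The bracket is $O(l^{-1/6})$ in $L^2$, and so is $J(z)+\Delta(t_{l'}-t_l)$. Finally $|J(y)+\Delta t_l|\le l^{1/6}(C+\zeta)$ by Lemma 3. It is thus likely that
\begin{equation}\label{excess}
K_{l'}(y+z)\le K_l(y)+\Delta|z|^2t_{l'}+l^{-1/7}.
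\end{equation}

The middle term can be of order one, and we cancel it by a second displacement. Let $\hat y,\hat z$ be the unit vectors along $y,z$. Expanding $T$ in an orthonormal basis which contains them, we can write
\[
T(a)=T'(a)+(\hat y\cdot a)(\hat z\cdot a)(\gamma\cdot a),\qquad a\in\RR^{l'},
\]
where $\gamma$ is a standard Gaussian vector in $\{y,z\}^\perp$, conditionally on $J$, $T'$ and everything used so far. The last term vanishes at $y+z$. At $y+z+v$ with $v\perp y,z$ it equals $|y||z|\,\gamma\cdot v$. Apply Lemma 4 at $y+z$, with $\kappa=|y||z|$, to the function $K_{l'}$ with $T'$ in place of $T$. Its hypothesis is likely, because Gaussian vectors and 3-tensors have operator norm $O(\sqrt l)$. The gain is $\frac12\kappa^2t_{l'}=\Delta|z|^2t_{l'}$, exactly the excess in (\ref{excess}). This proves (\ref{step}).

Now take a minimizer $y$ for $m_L$ and multiply it by $\theta=1-L^{-1/4}$. The identity
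\[
K_L(\theta y)=\theta^2K_L(y)+(\theta^3-\theta^2)(\Delta S_1+S_3)+\tfrac32\theta^2(1-\theta)^2\Delta^2t_L
\]
and Lemma 3 show that this costs $o(1)$ in probability. Iterate (\ref{step}) through the dimensions $L,2L,4L,\dots,n$. The energy errors, the displacements and the failure probabilities sum to $o(1)$. The squared norm grows by $O(L^{-3/10})=o(L^{-1/4})$, so the points stay in $B$.

It remains to add $X$, which is independent of the point $y$ just constructed. Write its gradient in $y^\perp$ as $\sigma_X\gamma$, and apply Lemma 4 to $K_n$ with $\kappa=\sigma_X$. By (\ref{X}), given $\gamma$ the variable $X(y+v)$ has variance $O(\eps)$ and mean $(\kappa+O(\eps|v|^2)/\kappa)\,\gamma\cdot v$. (If $\kappa=0$, then $v=0$ and the mean is zero.) So $X(y+v)=\kappa\,\gamma\cdot v+o(1)$ in probability. The gain $\frac12\kappa^2t_n$ cancels the last term of $\hat K_n$, which changes only by $O(|v|^2)$. \done

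\noindent\emph{Proof of Theorem 1.} By (\ref{dec}) and (\ref{P}), on $B$ we have
\[
G=P_N+w\big[\hat K_N+\theta_1S_1+\theta_3S_3+O(\eps)\big],\qquad \theta_1=\frac{1-w}{\eps w}-\Delta=O(\eps),\quad \theta_3=-\frac{w'}w-1=O(\eps).
\]
Lemma 3 gives $|G-P_N-\hat K_N|\le C\sqrt\eps\,(\hat K_N+2\zeta+1)$. Also $\GG_{\delta,L}=K_L+P+o(1)$ if $K_L$ is built from the limiting spectrum. Apply Lemma 5 to the finite and to the limiting spectra, and recall that their first $L$ entries converge. It follows that $\min_{B_r}(G+\Psi)$ and $\min_{B_r}(\GG_{\delta,L}+\Psi)$ converge, in $L^1$ given the spectra, to a common limit $m(r,\Psi)$.

Pass to a subsequence on which this convergence is almost sure for integer $r$ and countably many $\Psi$. We take $\Psi=j|\cdot-y|$, with $j\ge0$ an integer and $y$ in a dense set, and $\Psi_L=-cL^{1/3}|y_{>L}|^2$. For the first family convergence extends to all $y$, because the minima are $j$-Lipschitz in $y$. By the Moreau-Yosida characterization of $\Gamma$-limits~\cite{DM}, both sequences then $\Gamma$-converge to
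\[
\GG_\delta(y)=\sup_jm(r,j|\cdot-y|),\qquad r>|y| .
\]
For the second family, Lemma 3 and Fatou's lemma give $\limsup_Lm(r,\Psi_L)>-\infty$ almost surely. Consequently
\begin{equation}\label{cpt}
\lim_{L\to\infty}\limsup_{N\to\infty}\ \sup\{|y_{>L}|:\ |y|\le r,\ G(y)\le r\}=0\qquad\text{for every }r .
\end{equation}
In particular, bounded sequences of bounded energy are relatively compact.

Call a minimum $x_0$ \emph{$\eta$-regular} if $G^{x_0}$ satisfies (\ref{reg}). By Lemma 2 and (\ref{weight}), the mean number $\iota(\eta)$ of other minima tends to zero as $N\to\infty$ and then $\eta\to0$. Two regular minima cannot each lie strictly above the other. So their scaled distance is between $\eta$ and $1/\eta$, and by the third bound in (\ref{reg}) their energies differ by at most $1/\eta$. This proves (c).

Let ${\cal N}^\eta$ be the number of $\eta$-regular minima. On the event that the origin is $\eta$-regular, ${\cal N}^\eta$ is tight under $Q$, by this separation and (\ref{cpt}). The definition of $Q$ gives, for any $M$ and $\eta'$,
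\[
Q(\text{some minimum is not $\eta'$-regular})\le\iota(\eta)+Q(\text{the origin is $\eta$-regular},\ {\cal N}^\eta>M)+M\iota(\eta').
\]
Let $N\to\infty$, $\eta'\to0$, $M\to\infty$ and $\eta\to0$ in this order. We conclude that, also under $Q$ and $\PP_0$, all minima are $\eta'$-regular outside an event of arbitrarily small measure.

Every strict local minimum of $\GG_\delta$ is a limit of local minima of $G$. Indeed, minimizers of $G$ over a small closed ball around it converge to it, by (\ref{cpt}) and $\Gamma$-convergence. Hence $\liminf\Nm\ge Z_\delta$. Conversely, consider a sequence of $N$ for which all minima are $\eta$-regular. Their number is bounded, and along a further subsequence they converge to distinct points $y$. The first bound in (\ref{reg}) and $\Gamma$-convergence give
\[
\GG_\delta(y')\ge\GG_\delta(y)+\tfrac\eta2|y'-y|^2\qquad\text{for }|y'-y|<\eta,
\]
so these points are strict local minima. Thus $\Nm=Z_\delta$ eventually along such a sequence. It follows that $1\le Z_\delta<\infty$ almost surely and that $\PP_0(\Nm\ne Z_\delta)\to0$.

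Finally $k\,\PP(\Nm=k)=Q(\Nm=k)$, so (\ref{weight}) yields (\ref{law}) and $\sum kp_k={\cal M}(\delta)$. We have $\sum p_k=1$ because $\Nm\ge1$ is tight. The $p_k$ are continuous because (\ref{law}) holds along every convergent sequence of parameters. \done

We turn to Theorem 2. Its first half is immediate, since the right tail of $F_1$ gives ${\cal M}(\delta)\to1$ as $\delta\to+\infty$~\cite{FN,F15}. For the second half put $\delta=-\Lambda$. From now on $o(\cdot)$ and $O(\cdot)$ refer to the limit $N\to\infty$ followed by $\Lambda\to\infty$, while $o_N(1)$ tends to zero as $N\to\infty$, locally uniformly in $\Lambda$.

By Theorem 1 we are free to choose the covariance, and we take $f(q)=\frac92(1+q/3)^{-1}$. Put
\[
d=\frac\Delta{1+q/3},\qquad \psi_1=d,\qquad\psi_2=d^2,\qquad\psi_3=d^2\Delta .
\]
For this $f$ the span of the $\psi_j$ has the basis $q$, $D$, $f-f(0)$. Moreover $qf'=-f-3f'$, and
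\begin{gather}
\phi_1:=D/\eps=\psi_1-\tfrac\eps6\psi_2,\qquad \phi_2:=(q-D)/\eps^2=\tfrac12\psi_2+\tfrac\eps9\psi_3,\label{phis}\\
N\big[f-f(0)-\tfrac12qf'+\tfrac34q\big]=\tfrac1{12}\psi_3,\qquad N\big[qf'+\tfrac32q\big]=\psi_2/\eps+\tfrac16\psi_3 .\label{alg}
\end{gather}
By (\ref{dec}), replacing $(\tau,\delta)$ by $(\tau+\alpha,\delta+\beta)$ at fixed $W,R$ adds $\alpha\phi_1+\beta\phi_2$ to $G$.

The restriction of $Q$ to $\{G\ge0\}$ is a probability measure, namely the law of the landscape seen from the global minimum $x_*$. We denote averages in it by $\langle\cdot\rangle$, and put $\bar\tau=\langle\tau\rangle$ and $\chi_1=\tr(A+1)^{-1}-1/\eps$. For $\psi$ in the above span define, with the original Gaussian average,
\[
U(\psi)=\mu^{-N}\,\E\big[\det\big(\eps^2(A+\psi'(0))\big);\ G+\psi\ge0\big],
\]
where the prime is the derivative in $\Delta$. Thus $U(0)=1$. The integrand is jointly log-concave in $\psi$ and the Gaussian field, so $U$ is log-concave by Pr\'ekopa's theorem~\cite{Pre}.

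We can compute $U$ along several lines. Changing $\mu$ or shifting $s$ gives
\begin{equation}\label{Uex}
U\big((\mu'-\mu)Nq+\theta ND\big)=(\mu'/\mu)^N\big\langle e^{N\theta s-N\theta^2/2}\big\rangle_{\mu'} .
\end{equation}
Next let $k(q)=\int e^{-tq}p(t)\rho(dt)$ with a polynomial $p$. There is a Gaussian field $V_k$, jointly stationary with $V$, whose cross-covariance with $V$ is $Nk$. Formula (\ref{KR}) remains valid if $F$ also depends on the value of $V_k$ at the minimum. So the Cameron-Martin formula gives
\[
U\big(\theta N(k-k(0))\big)=\E\exp\big(\theta V_k(x_*)-\tfrac12\theta^2\,\E V_k(0)^2\big).
\]
The concave function $\ln U$ is thus differentiable at zero along a basis, and hence differentiable there. Its differential $\nu$ satisfies
\begin{equation}\label{nu}
U(\psi)\le e^{\nu(\psi)},\qquad \nu(Nq)=N/\mu,\qquad\nu(ND)=N\langle s\rangle,\qquad\nu\big(N(k-k(0))\big)=\E V_k(x_*).
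\end{equation}
The important direction is
\[
\psi_*=\Lambda^{-3}(\psi_3-4\Lambda\psi_2+4\Lambda^2\psi_1)\ \ge\ \Lambda^{-3}d\,(d-2\Lambda)^2\ \ge\ 0,\qquad \psi_*'(0)=4/\Lambda .
\]

\stat{Lemma 6}{For this choice of $f$ we have $\nu(\psi_*)=4/(\eps\Lambda)+o(1)$, $\langle|\tau|\rangle=o(\Lambda^2)$ and $\langle|\chi_1|\rangle=o(\Lambda)$.}

\pf (i) \emph{Exact identities.} Write $\nu_j=\nu(\psi_j)$. Monotonicity of $U$ gives $\nu_2,\nu_3\ge0$. Since $s=1+\Lambda\eps+\tau\eps^2$, formulas (\ref{phis}) and (\ref{nu}) give
\begin{equation}\label{nu12}
\nu_1-\tfrac\eps6\nu_2=1/\eps+\Lambda+\eps\bar\tau,\qquad \tfrac12\nu_2+\tfrac\eps9\nu_3=\Lambda^2/\mu-\bar\tau .
\end{equation}
Take $k=qf'$ and $Y=x\cdot\nabla V-V_k$. The cross-covariance of $Y$ and $V$ is antisymmetric, so $V+\theta Y$ and $V-\theta Y$ have the same law. The derivative of $\E\min(\HH+\theta Y)$ at zero, which is $\E Y(x_*)$, therefore vanishes. As $\nabla V(x_*)=-\mu x_*$, this says that $\nu(Nqf')=-\mu\E|x_*|^2$.

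Put $e=\E\min\HH+3N/(4\mu)$. The derivative of $\E\min\HH$ in $\mu$ is $\frac12\E|x_*|^2$. Using (\ref{alg}) and (\ref{nu12}) we obtain
\begin{equation}\label{ode}
e=\nu_3/12,\qquad \mu\,de/d\Lambda=\Lambda^2/\mu-\bar\tau-\eps e/3 .
\end{equation}

(ii) \emph{The value of $e$ at $\Lambda=0$ is bounded in $N$.} For $\delta=-1$ we have $Q(G\ge0)=1$, so $\PP_0(G\ge0)\ge c$ by the Cauchy-Schwarz inequality. For $\delta=0$ this means that $\PP_0(G\ge\phi_2)\ge c$. Now $\phi_2\ge\psi_3/(2\Delta)$ and $\psi_3\le9h$. So Lemma 2 and (\ref{weight}) give $U(-\theta\psi_3)\ge c'$ for some fixed $\theta,c'>0$, and (\ref{nu}) bounds $\nu_3$. Since $\langle\tau^2\rangle$ is bounded locally uniformly in $\Lambda$, we may integrate (\ref{ode}):
\begin{equation}\label{int}
e(\Lambda)=e(0)+\frac{\Lambda^3}3-\int_0^\Lambda\bar\tau+o_N(1).
\end{equation}

(iii) \emph{A lower bound on $e$.} We use Guerra's one-step interpolation~\cite{Guerra}. Let $q_1=2\Lambda\eps$, $D_1=D(q_1)$, and let $g^0,g^1$ be independent standard Gaussian vectors. At inverse temperature $\beta>1/2$ put
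\begin{gather*}
\HH_t=\tfrac12\big(\mu+\tfrac12(1-t)D_1\big)|x|^2+\sqrt t\,V+\sqrt{1-t}\,\big(\sqrt{-f'(q_1)}\,g^0+\sqrt{D_1}\,g^1\big)\cdot x,\\
\varphi(t)=2\,\E\ln\E_{g^1}\Big(\int e^{-\beta\HH_t}dx\Big)^{1/(2\beta)} .
\end{gather*}
Gaussian integration by parts gives
\[
\varphi'(t)=\tfrac N2\Big\{(\beta-\tfrac12)\big[f(0)-f(q)+f'(0)q\big]_1+\tfrac12\big[f(0)-f(q)+f'(q_1)q\big]_0\Big\}.
\]
Here $q=|x^1-x^2|^2/2N$, and $[\cdot]_1$, $[\cdot]_0$ are the tilted Gibbs averages of two replicas with equal and with independent $g^1$, respectively. The term in $|x|^2$ produced by $g^1$ is cancelled by the added stiffness. Since $f$ is convex, $\varphi'\le\frac N4\int_0^{q_1}qf''dq$. As $\beta\to\infty$, $\varphi(1)$ tends to $-\E\min\HH$, and the Gaussian integral $\varphi(0)$ tends to $N\ln(1+D_1/2\mu)-Nf'(q_1)/2\mu$. Hence
\[
e\ge N\Big[\frac{D_1}{2\mu}-\ln\Big(1+\frac{D_1}{2\mu}\Big)-\frac14\int_0^{q_1}qf''dq\Big]=\frac{\Lambda^3}3+o_N(1).
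\]
By (\ref{int}), $\int_0^\Lambda\bar\tau\le C+o_N(1)$, with $C$ independent of $\Lambda$.

(iv) \emph{A bound on $\chi_1$.} Let $M=(\ell+\eps^2-W)^{-1}$, so that $0\le M\le\eps^{-2}$ on $\{G\ge0\}$. For $t\ge0$ the injective map $(\ell,W)\mapsto(\ell+t\eps^{-2},W+tM)$ raises $G$ by at least $t\eps^{-2}N(D-qw)\ge0$. It therefore sends $\{G\ge0\}$ into itself, and the derivative at $t=0$ of the measure of the image is nonpositive:
\[
\big\langle\tfrac12(\tr M)^2+\tfrac12\tr M^2-\tfrac N2\tr WM+\eps^{-2}(\tr M-Ns)\big\rangle\le0 .
\]
The first two terms come from the Jacobian, and the others from the Gaussian weights and the determinant. Drop $\tr M^2$, and insert $\tr M=N(1+\eps\chi_1)$ and $WM=(\ell+\eps^2)M-1$. The result is
\[
\langle(\chi_1+1)^2\rangle\le\bar\tau+2\Lambda+2+\eps\langle(\tau+1)\chi_1+2\tau\rangle .
\]
By the Cauchy-Schwarz inequality $\langle\chi_1^2\rangle$ is bounded in $N$, so the last term is $o_N(1)$. In particular $\bar\tau\ge-2\Lambda-2-o_N(1)$.

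(v) \emph{Conclusion.} Apply Jensen's inequality to (\ref{Uex}), compare with (\ref{nu}) and optimize over $\theta$. This gives
\[
\tfrac12\big(\langle s\rangle_{\mu'}-\langle s\rangle_\mu\big)^2\le\mu'/\mu-1-\ln(\mu'/\mu).
\]
So $\langle s\rangle$ is locally Lipschitz with $|d\langle s\rangle/d\mu|\le1/\mu$, which implies $d\bar\tau/d\Lambda\le\Lambda/\mu$. By (iii) and (iv) the integral of $\bar\tau$ over $[\Lambda-\sqrt\Lambda,\Lambda]$ is $O(\Lambda^2)$. Together these facts give $\bar\tau=O(\Lambda^{3/2})$ and $e=\Lambda^3/3+O(\Lambda^2)$. Then (\ref{nu12}) and (\ref{ode}) yield
\[
\nu_1=1/\eps+\Lambda+o(1),\qquad\nu_2=2\Lambda^2+o(\Lambda^2),\qquad\nu_3=4\Lambda^3+o(\Lambda^3),
\]
which proves the first assertion. The bound on $\chi_1$ follows from (iv). Finally (\ref{weight}) and (\ref{tails}) give $Q[|\tau|;\tau\le-C\Lambda]=o(1)$ for large $C$, so $\langle|\tau|\rangle\le\bar\tau+O(\Lambda)$. \done

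In the inequality $U(\theta\psi_*)\le e^{\theta\nu(\psi_*)}$ keep only the part where $A>0$. For $\theta>0$ we get
\begin{equation}\label{enl}
Q\big[\det(1+4\theta A^{-1}/\Lambda);\ G+\theta\psi_*\ge0\big]\le e^{\theta\nu(\psi_*)} .
\end{equation}
This has two consequences. First, restricting to $G\ge0$ and letting $\theta\to0$ gives $\langle\chi\rangle\le o(\Lambda)$. Since $\chi\ge\chi_1$, Lemma 6 provides an event $\Omega\subset\{G\ge0\}$ with $Q(\Omega)=1-o(1)$ on which, uniformly,
\[
\tau=o(\Lambda^2),\qquad \chi=o(\Lambda),\qquad\chi_1=o(\Lambda),\qquad \tr A^{-2}\le(\chi-\chi_1)(\chi-\chi_1+2)=o(\Lambda^2).
\]
Second, for fixed $\theta$ the determinant in (\ref{enl}) is at least $\exp[4\theta(1/\eps+\chi_1)/\Lambda]$. So $Q[e^{4\theta\chi_1/\Lambda};G+\theta\psi_*\ge0]\le1+o(1)$. The event $\Omega$ alone contributes $1-o(1)$, and therefore
\begin{equation}\label{thin}
Q\big(\inf G<0,\ \ G+\theta\psi_*\ge0,\ \ \chi_1\ge-\Lambda\big)=o(1).
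\end{equation}

For bounded $\tau$, the density of $Q$ with respect to $d\tau$ and the Gaussian law of $(W,R)$ is $C_N\exp(\delta\tau-\delta^3/3-\tau/\eps+o_N(1))\det A$. Consider on $\Omega$ the shift $(\tau,\delta)\mapsto(\tau+\alpha,\delta+\beta)$, with $\alpha=O(\Lambda^{-1})$ and $\beta=O(\Lambda^{-2})$. It preserves the inequalities $A>0$ and $\chi_1\ge-\Lambda$, and $\ln\det(1+\alpha A^{-1})=\alpha/\eps+o(1)$. Hence
\begin{equation}\label{move}
\text{the shift multiplies the measure of any subset of $\Omega$ by }\ e^{-\alpha\Lambda-\beta\Lambda^2+o(1)},
\end{equation}
where the image is measured by $Q$ at the parameter $\delta+\beta$.

\stat{Lemma 7}{For this choice of $f$ and every fixed $K>0$, with probability $1-o(1)$ the landscape seen from the global minimum satisfies
\begin{equation}\label{barrier}
G\ge\frac{K\Delta}{3\Lambda}\ \text{ for }\Delta\le\frac\Lambda2,\qquad G\ge\frac{K\phi_1}{2\Lambda}\ \text{ for }\Delta\ge4\Lambda .
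\end{equation}}

\pf Consider the two shifts which add to $G$ the functions
\[
\psi=K\Lambda^{-2}(2\phi_2-\Lambda\phi_1)\qquad\text{and}\qquad\psi=K\Lambda^{-2}(3\Lambda\phi_1-2\phi_2).
\]
In both cases $\psi+K\psi_*\ge0$ for large $\Lambda$ and $N$, with $\psi_*$ taken at the shifted parameter. Indeed, put $t=\Delta/\Lambda$. Uniformly for $t\le10$, $\psi/t$ tends to $K(t-1)$ or $K(3-t)$, and $\psi_*/t$ tends to $(t-2)^2$. So $(\psi+K\psi_*)/t\ge3K/4-o(1)$ there. For $t\ge10$ we have $\psi_*\ge\psi_3/(2\Lambda^3)$ and $|\psi|\le K\psi_3/(2\Lambda^3)$.

The part of $\Omega$ on which $\inf(G+\psi)<0$ is therefore mapped into the event (\ref{thin}) with $\theta=K$. By (\ref{move}) it has measure $o(1)$. Thus $G\ge-\psi$ for both choices, with probability $1-o(1)$. The first choice gives the first bound. The second gives the other, because $2\phi_2/\phi_1\ge d\ge7\Lambda/2$ when $\Delta\ge4\Lambda$. \done

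\noindent\emph{Proof of Theorem 2 for $\delta\to-\infty$.} Fix $k$ and $K$. Call a minimum $x_0$ \emph{deep} if $G^{x_0}\ge K\Delta/(4\Lambda)$ for $\Delta\le\Lambda/2$ and $G^{x_0}>0$ for $\Delta\ge4\Lambda$. As before, the scaled distance between two deep minima lies strictly between $\sqrt\Lambda$ and $\sqrt{8\Lambda}$.

Let $\Omega_k$ be the part of $\Omega$ on which (\ref{barrier}) holds and $G$ has at most $k$ minima. Then $Q(\Omega_k)=\PP(\Nm\le k)-o(1)$. Apply to it the shift with $\beta=0$ and $\alpha=-K/(200\Lambda)$. By (\ref{barrier}) and $\phi_1\le\Delta$, the origin is a deep minimum of the new landscape $\tilde G=G+\alpha\phi_1$.

The balls of radius $\sqrt\Lambda/2$ around the deep minima of $\tilde G$ are disjoint. On the boundary of each, $\tilde G$ exceeds its central value by at least $K/32$. On these balls $\Delta<6\Lambda$, so $0\le G-\tilde G\le6K/200<K/32$. Each ball therefore contains a local minimum of $G$, and so $\tilde G$ has at most $k$ deep minima.

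By the definition of $Q$, the event that the origin is deep and that there are at most $k$ deep minima has measure at most $k$. With (\ref{move}) this gives $e^{K/200+o(1)}Q(\Omega_k)\le k$. Hence
\[
\limsup_{\delta\to-\infty}\ \sum_{j\le k}p_j(\delta)\le k\,e^{-K/200},
\]
and $K$ is arbitrary. \done

In conclusion, for all covariances of the form (\ref{model}) the critical landscape, seen from one of its minima, has a single scaling limit, the renormalized polynomial (\ref{limit}). The Tracy-Widom formula of~\cite{FN} is the first moment of the resulting universal law, and across the region of width $N^{-1/3}$ this law moves from one minimum to infinity. We have not found a closed form for the probabilities $p_k(\delta)$, nor the rate at which the typical number of minima grows as $\delta\to-\infty$. It would also be interesting to know whether the same law governs mixed spherical spin glasses at their critical field, where the mean has the same form~\cite{F15}.

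\end{document}
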